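# The exact gain of active sampling for α-rank in Gaussian low-rank games with a common payoff

Claude

*Autonomous unpublished manuscript*

**Abstract:** Selecting energy management strategies by α-rank requires costly interactions with a simulator. TcEval (Sun et al., 2024) lowers this cost by assuming a low-rank payoff tensor and querying the joint strategies with the highest predicted payoffs. This paper determines how much any active sampling rule can save in a Gaussian model. There are $k$ agents with $n$ strategies each. Their common payoff tensor has Tucker rank $r$, a Gaussian core, and known, perfectly incoherent factors with separated rows. We let $n^k\to\infty$ and $\log_n r\to\gamma\in(0,1)$. With precise payoffs, the sharp threshold for finding the top-rank joint strategy with probability tending to one is $(1-\gamma)r^k$ interactions, against $r^k$ for nonadaptive sampling. For estimating the α-rank distribution in total variation at normalized ranking intensity $b$, the threshold is $\min\{1,(1-\gamma)/\min(b,1)^2\}\,r^k$. Active sampling therefore lowers the leading term exactly when $b^2>1-\gamma$, and one greedy round of Gaussian process regression is then optimal. In that range, our bounds under Gaussian noise agree within a factor of two, and they match when the noise variance diverges.

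**Key words:** Strategy evaluation; α-rank; Active sampling; Tensor completion; Lower bound

## 1 Introduction

In a distribution network with many smart buildings, each building may hold several trained control strategies, and the operator must choose a combination. The α-rank method (Omidshafiei et al., 2019) scores the combinations through the steady state of an evolutionary process. However, $k$ agents with $n$ strategies each form $n^k$ joint strategies, and every payoff must be obtained by simulation.

Several methods reduce this cost. Rowland et al. (2019) allocate interactions by confidence bounds, Rashid et al. (2021) use information gain, and Du et al. (2021) complete a low-rank payoff matrix. For energy management, Sun et al. (2024) proposed TcEval, which completes a payoff tensor of rank $r$. Its sampler draws a uniform batch, fits a Gaussian process regression (GPR), and queries the joint strategies predicted to be best. Their theorems require on the order of $(nr^{k-1}+r^{(k-1)/2}n^{k/2})\,\mathrm{poly}\ln n$ joint strategies. This bound comes from the uniform-sampling theory of Xia et al. (2021), so it does not measure what the active step contributes.

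Existing limits do not measure it either. Krishnamurthy and Singh (2013) compare adaptive and passive completion. Zhang (2019) attains the parameter count for exact completion, which is $r^k+kr(n-r)$ at order $k$. That count does not constrain an evaluator, which need not recover the tensor. The bounds for adaptive sensing (Arias-Castro et al., 2013) and for best-arm identification in linear bandits (Maiti et al., 2026) concern noisy observations and give orders of magnitude. With precise payoffs, the whole effect of active sampling turns out to lie in the leading constant.

For the Gaussian model of Section 2, this paper makes three contributions:

1. We prove a lower bound for every adaptive evaluator, with the exact leading constant for precise payoffs at every fixed normalized intensity.
2. Whenever active sampling helps, we attain the bound with a one-round variant of the TcEval sampler. It uses fewer interactions than the payoff tensor has parameters.
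3. We extend both bounds to noisy payoffs. When the noise is bounded away from zero and the intensity is above a critical value, active sampling saves an unbounded factor.

## 2 System modeling and problem description

### 2.1 System modeling

Let $S=\{1,\dots,n\}^k$, $N=n^k$, $D=r^k$, and $\ell=\ln N$. Strategy $j$ of agent $i$ has a unit feature vector $u^i_j\in\mathbb R^r$. Throughout, we consider a sequence of models such that, for fixed $\kappa>0$ and $\gamma\in(0,1)$,

$$
\frac1n\sum_{j=1}^n u^i_j(u^i_j)^{\mathrm T}=\frac Ir,\qquad |\langle u^i_j,u^i_{j'}\rangle|\le n^{-\kappa}\ \ (j\ne j'),\qquad N\to\infty,\qquad \log_n r\to\gamma. \tag{1}
$$

The first condition is perfect incoherence, and the second separates distinct strategies. Section 5 gives examples with many agents and with many strategies.

All agents receive the same system-level payoff

$$
M(s)=\langle G,x_s\rangle,\qquad x_s=u^1_{s^1}\otimes\cdots\otimes u^k_{s^k},\qquad G\sim\mathcal N(0,I_D). \tag{2}
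$$

Thus $M$ is a Tucker tensor with core $G$. Each $M(s)$ is standard normal, and $N^{-1}\sum_s x_sx_s^{\mathrm T}=I/D$.

An interaction at $s$ returns $M(s)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The level $\sigma\ge0$ may vary with $N$.

### 2.2 Problem description

Let $\alpha>0$ be the ranking strength and $\xi\ge2$ the population size. If $s'$ differs from $s$ in one agent and $\Delta=M(s')-M(s)$, the α-rank chain has transition probability

$$
C_{s,s'}=\frac1{k(n-1)}\cdot\frac{1-e^{-\alpha\Delta}}{1-e^{-\xi\alpha\Delta}},
$$

extended continuously to $\Delta=0$. Since $C_{s,s'}/C_{s',s}=e^{(\xi-1)\alpha\Delta}$, its steady state is

$$
\pi(s)=\frac{e^{\beta M(s)}}Z,\qquad Z=\sum_s e^{\beta M(s)},\qquad \beta=(\xi-1)\alpha=b\sqrt{2\ell}. \tag{3}
$$

The normalized intensity $b\in(0,\infty]$ is fixed. This is the scaling of the random energy model (Derrida, 1981). For $b=\infty$, $\pi$ denotes the point mass at the top-rank joint strategy, which is the maximizer of $M$.

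An *evaluator* knows everything except $G$. It makes at most $m$ interactions, possibly randomized and adaptive, and outputs a distribution $\hat\pi$. It is *nonadaptive* if its queries do not depend on the answers. Its *error* is $\frac12\mathbb E\sum_s|\hat\pi(s)-\pi(s)|$. For $b=\infty$, this is the probability that a draw from $\hat\pi$ misses the top-rank joint strategy.

We call $m^*$ a *sharp threshold* if, for every fixed $\eta\in(0,1)$, the error can tend to zero with $(1+\eta)m^*$ interactions but stays bounded away from zero with $(1-\eta)m^*$. Finally, put

$$
\theta_b=\min\Big\{1,\frac{1-\gamma}{\min(b,1)^2}\Big\},\qquad h=\min(b,1)\sqrt{2\ell},\qquad \varepsilon=e^{-\ell^{2/3}}. \tag{4}
$$

## 3 Strategy evaluation with precise payoffs

### 3.1 Active sampling in one greedy round

Algorithm 1 follows Algorithm 2 of Sun et al. (2024), with a single greedy round and standardized predictions. No completion step follows it. We state it for every noise level, using

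$$
\overline m(\theta)=\Big(1+\frac{\sigma^2}{1-\theta}\Big)\theta D .
$$

**Algorithm 1** Active evaluation in one greedy round

**Input:** constants $\theta_b<\theta_1<\theta<1$.

1. Query $\lceil\overline m(\theta)\rceil$ independent uniform joint strategies.
2. Run GPR with kernel $\langle x_s,x_{s'}\rangle$ to obtain the posterior mean $\mu(s)$ and variance $1-v(s)$ of each payoff.
3. Let $\Omega$ contain the $J=\lceil Ne^{-\theta_1h^2/2}\rceil$ joint strategies with the highest scores $\mu(s)/\sqrt{v(s)}$, where $0/0=0$.
4. Query each member of $\Omega$ another $N_{\mathrm r}=\lceil1+\sigma^2\varepsilon^{-3}\rceil$ times, and let $\hat M(s)$ be the average.

**Output:** $\hat\pi(s)\propto e^{\beta\hat M(s)}$ on $\Omega$, or the point mass at the maximizer of $\hat M$ if $b=\infty$.

### 3.2 Complexity analysis

**Theorem 1** (Precise payoff) Assume (1)–(3), with $\sigma=0$ and $b\in(0,\infty]$. The sharp threshold is $\theta_b\,r^k$ for adaptive evaluators and $r^k$ for nonadaptive evaluators. In particular, the adaptive threshold for finding the top-rank joint strategy is

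$$
(1-\gamma)\,r^k .
$$

The constant has an informal explanation. After $\theta D$ uniform interactions, GPR explains a fraction $\theta$ of the variance of a typical payoff. The joint strategies that carry $\pi$ then have scores near $h\sqrt\theta$, and about $Ne^{-\theta h^2/2}$ candidates score that high. Testing them all becomes cheap once this number falls below $D$, which happens at $\theta=\theta_b$ if $\theta_b<1$.

The main task is to show that no adaptive rule can exploit the predictions earlier. Lemma A2 does this by showing that a larger candidate population remains spread evenly over all $D$ feature directions.

## 4 Complexity analysis for a noisy case

Theorem 1 follows from two results valid at every noise level. All proofs are in the appendix. Define

$$
\underline m(\theta)=\max\Big\{1+\sigma^2,\frac{\sigma^2}{1-\theta}\Big\}\theta D .
$$

**Theorem 2** (Lower bound) Assume (1)–(3), and fix $b\in(0,\infty]$ and $0<\theta<\theta_b$. There is $c=c(b,\gamma,\theta)>0$ such that, for all large $N$, every evaluator with $m\le\underline m(\theta)$ has error at least $c$. If $b>1$, then also

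$$
\mathbb P\Big(\max_s|\hat\pi(s)-\pi(s)|\ge\frac12\Big)\ge c. \tag{5}
$$

For nonadaptive evaluators, these conclusions hold for every fixed $\theta\in(0,1)$.

**Theorem 3** (Upper bound) Assume (1)–(3) with $b^2>1-\gamma$, and fix $\theta_b<\theta_1<\theta<1$. Algorithm 1 uses $(1+o(1))\,\overline m(\theta)$ interactions, and its error tends to zero.

Since $\underline m\le\overline m\le2\underline m$, the two bounds agree within a factor of two whenever $b^2>1-\gamma$.

**Corollary 1** (Noisy payoff) Assume (1)–(3) with $\sigma>0$.

1. If $b^2>1-\gamma$ and $\sigma\to\infty$, the sharp adaptive threshold is $\sigma^2r^k\theta_b/(1-\theta_b)$.
2. If $b^2\le1-\gamma$, or if the evaluator is nonadaptive, vanishing error requires $m/(\sigma^2r^k)\to\infty$.

## 5 Examples

### 5.1 Admissible factors

For fixed $2\le r<n$ and $k\to\infty$, take vectors with Gram matrix

$$
\Gamma_{jj'}=\frac1r\sum_{f\in\{r-1,r-3,\dots,1-r\}}e^{\mathrm i\pi f(j-j')/n}.
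$$

The matrix $(r/n)\Gamma$ is a real orthogonal projection of rank $r$. The diagonal of $\Gamma$ is one and its other entries have modulus below one, so (1) holds.

For $n\to\infty$ and even $r=n^{\gamma+o(1)}$, take $\Gamma_{jj'}=(2/r)\sum_f\cos(2\pi f(j-j')/n)$, summed over $r/2$ distinct random integers $0<f<n/2$. By Hoeffding's inequality, the off-diagonal entries are $O(\sqrt{\ln n/r})$ with high probability. Thus (1) also covers a fixed number of agents.

Table 1 gives the constants for the two pairs $(n,r)$ in the main simulations of Sun et al. (2024). They are limits as $k\to\infty$ and are not predictions for five or ten buildings.

**Table 1** Limiting constants

| Quantity | $n=5,\ r=2$ | $n=3,\ r=2$ |
|---|---|---|
| Top-rank threshold, nonadaptive, $\sigma=0$ | $2^k$ | $2^k$ |
| Top-rank threshold, adaptive, $\sigma=0$ | $0.569\cdot2^k$ | $0.369\cdot2^k$ |
| Top-rank threshold, adaptive, $\sigma\to\infty$ | $1.322\,\sigma^22^k$ | $0.585\,\sigma^22^k$ |
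| Critical intensity $\sqrt{1-\gamma}$ | $0.755$ | $0.608$ |

### 5.2 Bounded games and unknown factors

With probability tending to one, $\max_s|M(s)|\le\sqrt{2\ell}$. By averaging, each evaluator covered by Theorem 2 therefore has error at least $c/2$ on some deterministic game obeying this bound. Common-payoff games are a subclass of general-sum games, so this is also a worst-case lower bound for bounded, incoherent, low-rank general-sum games. For $b>1$, it applies to the maximum-norm error used by Sun et al. (2024).

When $\sigma=0$ and $k\ge2$, the kernel can be learned from $kn^2$ extra interactions. Query an $n\times n$ slice in which agent $i$ and one other agent vary. Almost surely, its column space is the factor space of agent $i$. By (1), that agent's Gram matrix is $n/r$ times the projection onto this space. For fixed $n$ and $r$, the adaptive threshold of Theorem 1 thus holds with unknown factors as well.

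## 6 Conclusions

In the Gaussian common-payoff model with precise payoffs, active sampling reduces the interaction complexity of α-rank from $r^k$ to $\theta_br^k$ and no further. Whenever a reduction is possible, the idea behind the TcEval sampler achieves all of it.

The upper bound is specific to this model. It concerns the distribution and its top element, and does not order joint strategies of negligible mass. We have not determined the exact constant at fixed positive noise, or the noisy rate when $b^2\le1-\gamma$.

## Appendix: Proofs of the theorems

We fix notation, prove four lemmas, and then prove the theorems. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Put $\rho=2^{-\kappa}<1$, so that $|\langle x_s,x_{s'}\rangle|\le\rho$ for $s\ne s'$.

**The posterior.** Our lower bounds are uniform over evaluators. We may therefore condition on the evaluator's random seed and assume that it makes exactly $m$ queries $s_1,\dots,s_m$. Let $\mathcal F_t$ be generated by the first $t$ answers. Given $\mathcal F_t$, the core has law $\mathcal N(g_t,I-P_t)$, where $g_0=0$, $P_0=0$, and

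$$
w_t=\frac{(I-P_{t-1})x_{s_t}}{\sqrt{\sigma^2+x_{s_t}^{\mathrm T}(I-P_{t-1})x_{s_t}}},\qquad P_t=P_{t-1}+w_tw_t^{\mathrm T},\qquad g_t=g_{t-1}+\zeta_tw_t .
$$

Here $\zeta_t$ is standard normal given $\mathcal F_{t-1}$, and $w_t=0$ if the denominator vanishes. Note that $w_t$ is $\mathcal F_{t-1}$-measurable, $0\preceq P_t\preceq I$, and $\|w_t\|^2\le1/(1+\sigma^2)$. Put $\mu_t(s)=\langle g_t,x_s\rangle$ and $v_t(s)=x_s^{\mathrm T}P_tx_s$.

We have $\operatorname{tr}P_m\le m/(1+\sigma^2)$. If $\sigma>0$, then also $P_m=V(\sigma^2I+V)^{-1}$, where $V=\sum_tx_{s_t}x_{s_t}^{\mathrm T}$ has trace $m$. Jensen's inequality gives $\operatorname{tr}P_m\le Dm/(m+\sigma^2D)$. Consequently,

$$
m\le\underline m(\theta)\quad\Longrightarrow\quad\operatorname{tr}P_m\le\theta D. \tag{A1}
$$

**The planted law.** We use planting, as in Achlioptas and Coja-Oghlan (2008). Adjoin to $\mathbb P$ an independent uniform joint strategy $\mathbf s$. For a level $a>0$, define

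$$
\mathrm d\mathbb Q/\mathrm d\mathbb P=e^{aM(\mathbf s)-a^2/2}.
$$

Under $\mathbb Q$, $\mathbf s$ is still uniform. Given $\mathbf s=s$, the density restricted to $\mathcal F_t$ is

$$
L_t(s)=\exp\big(a\mu_t(s)-a^2v_t(s)/2\big).
$$

This tilt shifts the conditional mean of $\zeta_t$ to $a\langle w_t,x_s\rangle$. Hence $\mu_t(s)-av_t(s)$ becomes a martingale with predictable quadratic variation $v_t(s)\le1$. For every stopping time $\tau\le m$,

$$
\mathbb E_{\mathbb Q}\big[(\mu_\tau(s)-av_\tau(s))^2\,\big|\,\mathbf s=s\big]\le1. \tag{A2}
$$

**Lemma A1** There is $B=N^{o(1)}$ such that, for every $w$ with $\|w\|\le1$, at most $B$ joint strategies satisfy $|\langle w,x_s\rangle|>\varepsilon$.

**Proof** If $s$ and $s'$ differ in $d$ agents, then $|\langle x_s,x_{s'}\rangle|\le n^{-\kappa d}$. This exceeds $\varepsilon^2/2$ only if $d\le d_0=\lfloor\ln(2/\varepsilon^2)/(\kappa\ln n)\rfloor$. A Hamming ball of radius $d_0$ has at most $B_0=(kn)^{d_0}$ points, and $\ln B_0=O(\ell^{2/3}\ln\ell)$.

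Suppose $K$ joint strategies satisfy the inequality. Greedily choose $p\ge K/B_0$ of them whose pairwise inner products have modulus at most $\varepsilon^2/2$. With suitable signs,

$$
p\varepsilon\le\Big\|\sum\pm x_s\Big\|\le(p+p^2\varepsilon^2/2)^{1/2}.
$$

So $p\le2/\varepsilon^2$, and $B=2B_0/\varepsilon^2$ works. ∎

The next lemma is the main step. Truncated likelihood ratios were used against adaptive queries by Simchowitz et al. (2018), and estimate (A4) is in the spirit of operator covering lemmas (Ahlswede and Winter, 2002). Here each joint strategy receives its own stopping time.

**Lemma A2** Fix $0<\theta<\theta'<\theta_b$. If $a/h\to1$ and $m\le\underline m(\theta)$, then, uniformly over evaluators,

$$
\mathbb Q\big(v_m(\mathbf s)>\theta'\big)\le\theta/\theta'+o(1).
$$

For nonadaptive evaluators, this holds for all $0<\theta<\theta'<1$.

**Proof** In the nonadaptive case $P_m$ is deterministic, so $\mathbb E_{\mathbb Q}v_m(\mathbf s)=\operatorname{tr}P_m/D\le\theta$. Markov's inequality applies.

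In general, let $\tau_s=\max\{t\le m:v_t(s)\le\theta'\}$. This is a stopping time because $v_t(s)$ is nondecreasing and predictable. Define

$$
\Lambda=e^{a^2\theta'/2+a\ell^{1/4}},\qquad K_s=L_{\tau_s}(s)\,\mathbf 1\{L_{\tau_s}(s)\le\Lambda\},\qquad A=\frac1N\sum_sK_sx_sx_s^{\mathrm T}.
$$

If $L_{\tau_s}(s)>\Lambda$, then $\mu_{\tau_s}(s)-av_{\tau_s}(s)>\ell^{1/4}$. So (A2) gives $1-\ell^{-1/2}\le\mathbb EK_s\le1$. Since $\theta'<\theta_b$,

$$
B\Lambda D/N=N^{\theta'\min(b,1)^2-(1-\gamma)+o(1)}\to0. \tag{A3}
$$

The event $\{v_m(s)>\theta'\}=\{\tau_s<m\}$ belongs to $\mathcal F_{\tau_s}$. Therefore

$$
\begin{aligned}
\mathbb Q(v_m(\mathbf s)>\theta')&=\frac1N\sum_s\mathbb E\big[L_{\tau_s}(s)\mathbf 1\{v_m(s)>\theta'\}\big]\\
&\le\ell^{-1/2}+\frac{\mathbb E\operatorname{tr}(P_mA)}{\theta'}\\
&\le\ell^{-1/2}+\frac{\theta+\sqrt D\,\mathbb E\|A-I/D\|_{\mathrm F}}{\theta'},
\end{aligned}
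$$

by (A1) and $\|P_m\|_{\mathrm F}\le\sqrt D$. It remains to prove that

$$
D\,\mathbb E\|A-I/D\|_{\mathrm F}^2=\sum_{s,s'}\nu_{ss'}\mathbb E[K_sK_{s'}]-2\,\mathbb E\operatorname{tr}A+1\to0, \tag{A4}
$$

where $\nu_{ss'}=D\langle x_s,x_{s'}\rangle^2/N^2$. These weights sum to one, and each is at most $D/N^2$.

Let $c_{ss'}=x_s^{\mathrm T}P_{\min(\tau_s,\tau_{s'})}x_{s'}$, and consider the predictable coefficients

$$
\lambda_t=a\langle w_t,x_s\rangle\mathbf 1\{t\le\tau_s\}+a\langle w_t,x_{s'}\rangle\mathbf 1\{t\le\tau_{s'}\}.
$$

Then

$$
L_{\tau_s}(s)L_{\tau_{s'}}(s')e^{-a^2c_{ss'}}=\exp\sum_{t\le m}\big(\lambda_t\zeta_t-\lambda_t^2/2\big)
$$

has expectation one. Hence $\mathbb E[K_sK_{s'}\mathbf 1\{c_{ss'}\le\varepsilon\}]\le e^{a^2\varepsilon}$.

If $c_{ss'}>\varepsilon$ and $\tau_s\le\tau_{s'}$, then $\langle P_{\tau_s}x_s,x_{s'}\rangle>\varepsilon$. On every sample path and for every $s$, Lemma A1 allows at most $B$ such $s'$. By symmetry and $K_{s'}\le\Lambda$, the pairs with $c_{ss'}>\varepsilon$ contribute at most

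$$
\frac{2DB\Lambda}{N^2}\sum_s\mathbb EK_s\le\frac{2B\Lambda D}N .
$$

Thus the expression in (A4) is at most $e^{a^2\varepsilon}-1+2\ell^{-1/2}+2B\Lambda D/N$. This tends to zero by (A3). ∎

The next proof adapts the resolvent method of Marchenko and Pastur (1967).

**Lemma A3** Fix $0<\theta_2<\theta<1$. After $m=\lceil\overline m(\theta)\rceil$ independent uniform queries, $\mathbb P(v_m(\mathbf s)<\theta_2)=O(\varepsilon^2)$, uniformly in $\sigma$.

**Proof** The quantity $v_m(s)$ increases with $m$ and decreases with $\sigma$. Choose $\theta_3\in(\theta_2,\theta)$ and $\sigma_0>0$ with $(1+\sigma_0^2/(1-\theta_3))\theta_3\le\theta$. If $\sigma<\sigma_0$, it suffices to prove the claim for $(\sigma_0,\theta_3)$. So assume $\sigma\ge\sigma_0$, and put $y=\overline m(\theta)/D=O(\sigma^2)$.

For functions and matrices, use the norms $\|f\|_\circ^2=N^{-1}\sum_sf(s)^2$ and $\|X\|_\circ^2=\|X\|_{\mathrm F}^2/D$. Define the mutually adjoint maps

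$$
Tf=\frac DN\sum_sf(s)x_sx_s^{\mathrm T},\qquad (T^*X)(s)=x_s^{\mathrm T}Xx_s .
$$

Both preserve order, with $T1=I$ and $T^*I=1$. Both are contractions, because $\|T^*X\|_\circ^2\le N^{-1}\sum_s\|Xx_s\|^2=\|X\|_\circ^2$. Write $\Sigma=I-P_m$, $q=T^*\Sigma=1-v_m$, and $\bar q=\mathbb Eq$.

*Concentration.* The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_t\mathbb E(f-f_t)^2$ when $f$ is a function of independent variables and $f_t$ does not depend on the $t$th one (Efron and Stein, 1981). Deleting one query adds to $\Sigma$ a matrix $ww^{\mathrm T}$ with $\|w\|^2\le1/(1+\sigma^2)$. By Lemma A1, $N^{-1}\sum_s\langle w,x_s\rangle^4\le\|w\|^4(\varepsilon^2/D+B/N)$. Since $BD/N=N^{-\Omega(1)}$,

$$
\mathbb E\|q-\bar q\|_\circ^2\le\frac m{(1+\sigma^2)^2}\Big(\frac{\varepsilon^2}D+\frac BN\Big)=O(\varepsilon^2). \tag{A5}
$$

*The mean.* Let $\Sigma_+$ be the posterior covariance after one more uniform query. Then

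$$
I-\Sigma_+=\sigma^{-2}\sum_{t\le m+1}\Sigma_+x_{s_t}x_{s_t}^{\mathrm T},\qquad \Sigma_+x_{s_{m+1}}=\frac{\sigma^2\,\Sigma x_{s_{m+1}}}{\sigma^2+q(s_{m+1})}.
$$

Exchangeability of the queries gives

$$
I-\mathbb E\Sigma_+=\frac{m+1}D\,\mathbb E\Big[\Sigma\,T\Big(\frac1{\sigma^2+q}\Big)\Big].
$$

We have $\|\Sigma_+-\Sigma\|_\circ\le D^{-1/2}$ and $|(m+1)/D-y|\le2/D$. Also, $z\mapsto y/(\sigma^2+z)$ is $O(1)$-Lipschitz on $[0,1]$. With $\psi(z)=(\sigma^2+z)/(\sigma^2+z+y)$, estimate (A5) therefore yields

$$
\|I-(\mathbb E\Sigma)R\|_\circ=O(\varepsilon),\qquad R=T\big(1/\psi(\bar q)\big)\succeq I .
$$

For $f>0$, the block matrix $\begin{pmatrix}Tf&I\\ I&T(1/f)\end{pmatrix}$ is a sum of positive semidefinite matrices. Its Schur complement gives $R^{-1}\preceq T\psi(\bar q)$, an instance of the inequality of Choi (1974). Hence, pointwise,

$$
\bar q\le T^*T\psi(\bar q)+e,\qquad\|e\|_\circ=O(\varepsilon).
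$$

The function $\psi$ is increasing and concave, with $\psi(1-\theta)=1-\theta$ and $\psi'(1-\theta)\le\theta$. So $f=(\bar q-1+\theta)_+$ satisfies $f\le\theta\,T^*Tf+|e|$, and thus $\|f\|_\circ=O(\varepsilon)$. With (A5), this gives $\mathbb E\|(\theta-v_m)_+\|_\circ^2=O(\varepsilon^2)$. Markov's inequality completes the proof. ∎

**Lemma A4** With probability tending to one, simultaneously for all $s$,

$$
\pi(s)\le e^{O(\sqrt\ell)}\,N^{-1}e^{hM(s)-h^2/2}. \tag{A6}
$$

Also with probability tending to one, the two largest payoffs differ by more than $\varepsilon$.

**Proof** Let $z=h-1$, $p=\bar\Phi(z)$, and $X=|\{s:M(s)\ge z\}|$. Then $pe^{h^2/2}\to\infty$, so $Np\to\infty$. By the identity of Plackett (1954), the indicators that two standard normals of correlation $t$ exceed $z$ have covariance

$$
\int_0^t\frac{e^{-z^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,\mathrm du .
$$

This is $O(\varepsilon\ell p^2)$ if $|t|\le\varepsilon$. By Lemma A1, there are at most $NB$ other pairs $s\ne s'$. Each has covariance $O(e^{-z^2/(1+\rho)})=pN^{-\Omega(1)}$. Thus $\operatorname{Var}X=o((Np)^2)$, and $X\ge Ne^{-h^2/2}$ with probability tending to one.

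For finite $b$, it follows that $\pi(s)\le e^\beta N^{-1}e^{\beta(M(s)-h)+h^2/2}$. If $b\le1$, then $\beta=h$ and this is (A6). If $b>1$, then $\max M\le h$ with probability tending to one, so $\beta(M(s)-h)\le h(M(s)-h)$ and (A6) follows. For $b=\infty$, (A6) follows from $\max M\ge h-1$.

For the gap, take $h=\sqrt{2\ell}$. The sum and difference of two payoffs are independent. So two payoffs of correlation $t\le\rho$ both exceed $z-\varepsilon$ and lie within $\varepsilon$ of each other with probability $O(\varepsilon)e^{-(z-\varepsilon)^2/(1+t)}$. Summing over the two kinds of pairs gives $\varepsilon e^{O(\sqrt\ell)}\to0$. Since $\max M\ge z$ with probability tending to one, the claim follows. ∎

**Proof of Theorem 2** Consider the set of joint strategies that the evaluator has badly underestimated,

$$
H=\{s:M(s)-\mu_m(s)\ge\ell^{1/4}\}.
$$

The output is $\mathcal F_m$-measurable and the posterior variances are at most one. Hence

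$$
\mathbb E\hat\pi(H)\le\bar\Phi(\ell^{1/4})\to0. \tag{A7}
$$

We show that $H$ nevertheless carries a constant share of $\pi$.

*Step 1: a high payoff is often underestimated.* Choose $\theta'$ as in Lemma A2, and let $a/h\to1$. Put $\delta=(1-\theta/\theta')/2$ and $C=\sqrt{2/\delta}$. By Lemma A2 and (A2), for large $N$ the event

$$
v_m(\mathbf s)\le\theta',\qquad|\mu_m(\mathbf s)-av_m(\mathbf s)|\le C
$$

has $\mathbb Q$-probability at least $\delta$.

Under $\mathbb Q$, given $\mathbf s$ and $\mathcal F_m$, the payoff $M(\mathbf s)$ is normal with mean $\mu_m+a(1-v_m)$ and variance $1-v_m$. On the event above, its density on $[a-1,a+1]$ is at least $\varphi\big((C+1)/\sqrt{1-\theta'}\big)$. Any value in this interval forces $\mathbf s\in H$, because then $M-\mu_m\ge a(1-\theta')-C-1\ge\ell^{1/4}$.

The unconditional $\mathbb Q$-density of $M(\mathbf s)$ is at most one. Moreover, $\mathbb P$ and $\mathbb Q$ agree after conditioning on $M(\mathbf s)$. Hence, for almost every $z\in[a-1,a+1]$,

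$$
\mathbb P(\mathbf s\in H\mid M(\mathbf s)=z)\ge c_1:=\delta\,\varphi\Big(\frac{C+1}{\sqrt{1-\theta'}}\Big). \tag{A8}
$$

The constant $c_1$ does not depend on the choice of $a$.

*Step 2: the normalizing constant.* Let $b<\infty$. Given $\mathbf s=s$ and $M(s)=z$, we may write $G=G^0+(z-M^0(s))x_s$. Here $G^0$ is standard Gaussian, with payoffs $M^0$ and normalizing constant $Z^0$.

At most $B$ joint strategies $s'$, including $s$, have $|\langle x_s,x_{s'}\rangle|>\varepsilon$. With probability at least $1-2/\ell$, all of them satisfy $|M^0(s')|\le\sqrt{2\ln(B\ell)}=o(\sqrt\ell)$. Those other than $s$ then contribute at most $Be^{\beta\rho z+o(\ell)}=o(e^{\beta z})$ to $Z$. For all remaining $s'$, we have $\beta|M(s')-M^0(s')|=O(\ell\varepsilon)$. So $Z\le1.1(e^{\beta z}+Z^0)$ with probability $1-o(1)$, uniformly in $s$ and $z\in[a-1,a+1]$.

Let $Z_*$ satisfy $\mathbb P(Z>Z_*)\le c_1/4$. By (A8), for large $N$ and almost every $z\in[a-1,a+1]$,

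$$
\mathbb P\Big(\mathbf s\in H,\ \pi(\mathbf s)\ge\frac{e^{\beta z}}{1.1(e^{\beta z}+Z_*)}\ \Big|\ M(\mathbf s)=z\Big)\ge\frac{c_1}2. \tag{A9}
$$

*Step 3: the case $b\le1$.* Take $a=\beta$ and $Z_*=4Ne^{\beta^2/2}/c_1$, which is admissible by Markov's inequality. For $z\le\beta$ we have $e^{\beta z}\le Z_*$, since $\beta^2/2\le\ell$. Thus (A9) gives

$$
\mathbb E\pi(H)\ge\frac{c_1N}2\int_{\beta-1}^{\beta}\frac{e^{\beta z}\varphi(z)}{2.2\,Z_*}\,\mathrm dz=\frac{c_1^2}{17.6}\int_{-1}^0\varphi(z)\,\mathrm dz .
$$

The error is at least $\mathbb E\pi(H)-\mathbb E\hat\pi(H)$, so (A7) finishes this case.

*Step 4: the case $1<b<\infty$.* Define $a$ by $N\bar\Phi(a)=\lambda:=c_1(b-1)/(9b)$, so that $a/h\to1$. Using $\varphi(a-t)\le\varphi(a)e^{at}$,

$$
\mathbb E\sum_s\min\{1,e^{\beta(M(s)-a)}\}\le\lambda+\frac{N\varphi(a)}{\beta-a}=\frac{c_1}9+o(1).
$$

When the sum is at most $1/2$, it equals $Ze^{-\beta a}$. So $Z_*=e^{\beta a}/2$ is admissible for large $N$.

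For $z\ge a$, the bound on $\pi(\mathbf s)$ in (A9) exceeds $0.6$. At most one joint strategy can have such a score. Therefore

$$
\mathbb P\big(\exists s\in H:\pi(s)\ge0.6\big)\ge\frac{c_1N}2\int_a^{a+1}\varphi(z)\,\mathrm dz=\frac{c_1\lambda}2-o(1).
$$

By (A7), $\hat\pi(H)\le0.1$ with probability tending to one. This proves (5), which implies the error bound after halving $c$.

*Step 5: the case $b=\infty$.* Apply Step 4 at intensity $b=2$, noting that $\theta_b$ is the same for all $b\ge1$. A joint strategy with score at least $0.6$ at that intensity is the top-rank one, and $\hat\pi$ gives it mass at most $0.1$. ∎

**Proof of Theorem 3** Since $\theta_1>\theta_b$ and $\theta_b<1$, we have $J\le DN^{-\Omega(1)}$. Hence $JN_{\mathrm r}=o((1+\sigma^2)D)=o(\overline m(\theta))$, which proves the interaction count.

Let $\Omega'$ contain the joint strategies with score at least $h\sqrt{\theta_1}$. Given the locations of the uniform queries, each score with $v(s)>0$ is standard normal. So $\mathbb E|\Omega'|\le N\bar\Phi(h\sqrt{\theta_1})=o(J)$, and $\Omega'\subseteq\Omega$ with probability tending to one.

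Use $\mathbb Q$ with $a=h$, and fix $\theta_2\in(\theta_1,\theta)$. The joint law of $\mathbf s$ and the uniform query locations is the same under $\mathbb P$ and $\mathbb Q$. Given both, and provided $v(\mathbf s)>0$, the score of $\mathbf s$ has law $\mathcal N(h\sqrt{v(\mathbf s)},1)$ under $\mathbb Q$. Lemma A3 gives

$$
\mathbb Q(\mathbf s\notin\Omega')\le O(\varepsilon^2)+\bar\Phi\big(h(\sqrt{\theta_2}-\sqrt{\theta_1})\big)=O(\varepsilon^2).
$$

By (A6),

$$
\mathbb E\pi(S\setminus\Omega)\le o(1)+e^{O(\sqrt\ell)}\,\mathbb Q(\mathbf s\notin\Omega')\to0 .
$$

The averages in step 4 of Algorithm 1 have Gaussian errors of variance at most $\varepsilon^3$. All of these errors are at most $\varepsilon/3$ in modulus, except with probability at most $2Ne^{-1/(18\varepsilon)}\to0$. For finite $b$, the output is then within a factor $e^{\pm\beta\varepsilon}=1+o(1)$ of $\pi$ conditioned on $\Omega$. For $b=\infty$, the gap in Lemma A4 shows that the output is correct with probability tending to one. ∎

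**Proof of Theorem 1 and Corollary 1** If $\sigma=0$, then $\underline m(\theta)=\overline m(\theta)=\theta D$. Theorem 2 gives both lower bounds, and Theorem 3 gives the adaptive upper bound when $\theta_b<1$. For the remaining upper bounds, choose for each agent $r$ strategies whose feature vectors form a basis. Their $r^k$ combinations form a nonadaptive design that determines $G$.

If $\sigma\to\infty$, both $\underline m(\theta)$ and $\overline m(\theta)$ are asymptotic to $\sigma^2D\theta/(1-\theta)$. This gives part 1 of the corollary. In part 2, Theorem 2 applies for every $\theta<1$, and $\underline m(\theta)/(\sigma^2D)\ge\theta/(1-\theta)$ is unbounded as $\theta\to1$. ∎
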